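\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\begin{document}
\begin{frontmatter}

\title{The Price of a Convolution Bound:\\ A Sharp Trade-off between Robustness and Self-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convolution bound makes an adaptive controller robust. Here we determine what it costs under random noise. We consider discrete-time Lipschitz plants with an unknown parameter in a compact set, driven by i.i.d.\ sub-Gaussian noise with a positive density. We assume that the ideal control law for the true plant fails to stabilize some other admissible plant. Under regularity conditions which hold in linear-quadratic control of controllable plants, the least long-run mean-square deviation from the ideal law that is compatible with a convolution bound of gain $c$ and decay rate $\lambda$ is
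\[
\exp\Bigl[-(1+o(1))\,\frac{r(\ln c)^2}{2\ln(1/\lambda)}\Bigr],\qquad c\to\infty,
\]
where $r$ is the number of outputs. Under a further marginal stability condition, we also find the exponent when the bound must hold in the presence of small time-variations and memoryless modelling errors. Finally, if the true plant is joined by an admissible path to one on which the ideal law diverges, then every self-tuning controller loses boundedness in probability under some arbitrarily slow time-variation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Two things have long been asked of an adaptive controller. It should be \emph{robust} to time-variations and unmodelled dynamics. It should also be \emph{self-tuning}: under random noise, it should eventually perform as well as the ideal controller designed for the true plant.

Each goal has been reached on its own. For the first, Miller and Shahab constructed adaptive controllers whose closed loop obeys a linear-like convolution bound \cite{scl17,pole18,thesis}. They then showed in \cite{SM}, for a large class of nonlinear systems, that any such bound yields tolerance to small time-variations and unmodelled dynamics. Other recent stability results for time-varying plants appear in \cite{YGW,Bartos}. For the second goal there is the classical theory of self-tuning regulators \cite{AW,GRC,GC} and the modern theory of regret \cite{AS,SF,FA}. The purpose of this paper is to find out to what extent one controller can do both.

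We work with plants of the form used in \cite{SM}, with a Lipschitz nonlinearity and i.i.d.\ sub-Gaussian noise having a positive density. Our impossibility results concern the case in which adaptation is really needed, meaning that the ideal law for the true plant fails on some other admissible plant. Theorem~\ref{thm:drift} shows that if the ideal law diverges on that plant, and the two plants are joined by an admissible path, then no self-tuning controller keeps the state bounded in probability under all slow time-variations.

Our main result, Theorem~\ref{thm:price}, measures the conflict. We define the \emph{price} of a convolution bound to be the least long-run mean-square deviation from the ideal law among all controllers which provide the bound. Suppose that the bound has gain $c$ and decay rate $\lambda$. Suppose also that it must hold for parameter variations with drift rate $\epsilon$ and jump budget $c_0$, and for memoryless modelling errors of relative size $\mu$. Under Assumptions \ref{as:plant}--\ref{as:backup} below, as $c\to\infty$ and $\epsilon,\mu\to0$ in any manner,
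\begin{equation}\label{law}
-\ln(\text{price})\sim r\sum_{i\ge0}\ln^+\min\{c\lambda^i,\,1/\nu\},
\qquad \nu:=\mu+\epsilon+\frac{c_0}{\ln c}.
\end{equation}
When $\nu>0$, the assumptions require the ideal law to leave some admissible plant with a bounded, persistent motion. Formula \eqref{law} does not involve the noise distribution, the ideal law or the size of the uncertainty. The plant enters only through its number of outputs $r$. For $\nu=0$, the formula says that a convolution bound always forces linear regret, with a slope that can be made smaller than any power of $1/c$. We attain \eqref{law} with a deterministic finite-dimensional controller. Its distinctive feature is that it suspends learning whenever some admissible model explains the recent data \emph{too well}.

The closest work known to us is as follows. Praly, Lin and Kumar \cite{PLK} combine optimality for ideal plants with time-averaged boundedness under small time-invariant unmodelled dynamics, which is a weaker property than a convolution bound. Lu and Mo \cite{LM} protect a learned gain by switching to a known stabilizing gain when the state is large, and they bound the resulting loss from above. Their stability bound contains an additive offset. Trade-offs between stationary performance and alertness to change are known in change detection \cite{Lorden} and for bandits \cite{GM}. We know of no earlier lower bound on the price of a convolution bound, nor of a controller with such a bound whose price was shown to be arbitrarily small.

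We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $(a,b)$ for a stacked vector. We set $a^+:=\max\{a,0\}$, $\ln^+a:=(\ln a)^+$ and $1/0:=\infty$. All controllers are Borel measurable.

\section{The Setup}

With an output $y(t)\in\R^r$ and an input $u(t)\in\R^m$, define
\[
x(t):=\bigl(y(t),\dots,y(t-n_y+1),u(t-1),\dots,u(t-n_u+1)\bigr),\qquad \phi(t):=(x(t),u(t)).
\]
The plant is
\begin{equation}\label{plant}
y(t+1)=\theta(t)^\top f(\phi(t))+w(t)+d(t),\qquad t\ge0,
\end{equation}
where $\theta(t)\in\cS\subset\R^{p\times r}$, $w$ is the noise and $d$ is a modelling error. In state form this reads
\[
x(t+1)=F_{\theta(t)}(\phi(t))+E\,(w(t)+d(t)),\qquad E:=[\,I_r\;\;0\,]^\top .
\]

\begin{assm}\label{as:plant}
The set $\cS$ is compact. The map $f$ is globally Lipschitz, $f(0)=0$, and the $p$ components of $f$ are linearly independent functions.
\end{assm}

For $c_0,\epsilon\ge0$, let $s(\cS,c_0,\epsilon)$ be the class of $\cS$-valued sequences \cite{Kreiss,SM} satisfying
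\[
\sum_{t=t_1}^{t_2-1}\|\theta(t+1)-\theta(t)\|\le c_0+\epsilon(t_2-t_1),\qquad t_2>t_1 .
\]
We consider regulation by controllers of the form
\begin{equation}\label{ctrl}
z(t+1)=g\bigl(z(t),\phi(t),y(t+1),t\bigr),\qquad u(t)=h\bigl(z(t),x(t),t\bigr).
\end{equation}
As in \cite{SM}, the finite-dimensional state $z=(z_1,z_2)$ has two parts. The part $z_1$ is required to decay. The part $z_2$, which may hold estimates and switching variables, is only required to stay in a given set $\mathcal X$.

\begin{mdframed}
\begin{definition}\label{def:conv}
The controller \eqref{ctrl} \textbf{provides a convolution bound for} $(c_0,\epsilon,\mu)$ with gain $c\ge1$ and decay rate $\lambda\in(0,1)$ if
\begin{equation}\label{conv}
\|(\phi(t),z_1(t))\|\le c\lambda^{t-\tau}\|(x(\tau),z_1(\tau))\|+\sum_{j=\tau}^{t-1}c\lambda^{t-j-1}\|w(j)\|,\qquad t\ge\tau\ge0,
\end{equation}
for all initial conditions with $z_2(0)\in\mathcal X$, all $\theta(\cdot)\in s(\cS,c_0,\epsilon)$, all sequences $w$, and all $d$ with $\|d(t)\|\le\mu\|\phi(t)\|$. A bound for $(0,0,0)$ is called \textbf{nominal}.
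\end{definition}
\end{mdframed}

\begin{remark}
For $\mu=0$ these are Definitions 1 and 2 of \cite{SM} with no reference signal, except that we have $x(\tau)$ in place of $\phi(\tau)$ on the right. Our lower bound is insensitive to this difference.
\end{remark}

We now turn to performance. For each $\theta\in\cS$ we are given an \emph{ideal law} $u=k_\theta(x)$, which we would use if $\theta$ were known. Let $\theta^*\in\cS$ be the true parameter, and put $G(x):=F_{\theta^*}(x,k_{\theta^*}(x))$.

\begin{assm}\label{as:law}
We have $k_\theta(0)=0$, and there is a $C$ such that
$\|k_\theta(x)-k_{\theta'}(x')\|\le C\|x-x'\|+C\|\theta-\theta'\|\|x\|$
for all $\theta,\theta'\in\cS$ and all $x,x'$. The system $x(t+1)=G(x(t))$ is globally exponentially stable.
\end{assm}

In the \emph{nominal experiment} we have $\theta(t)\equiv\theta^*$, $d\equiv0$, $x(0)=0$, $z_1(0)=0$, and random noise of the following kind.

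\begin{assm}\label{as:noise}
The $w(t)$ are i.i.d.\ with zero mean and a bounded, continuous, everywhere positive density, and $\Ex\exp(\|w(t)\|^2/\sigma^2)\le2$ for some $\sigma>0$.
\end{assm}

We let $\cF_t$ be the $\sigma$-field generated by the history up to and including $\phi(t)$. Performance in the nominal experiment is measured by
\[
J_T:=\sum_{t=0}^{T-1}\Ex\|v(t)\|^2,\qquad v(t):=u(t)-k_{\theta^*}(x(t)).
\]
In the minimum variance and linear-quadratic problems of Section~\ref{sec:app}, $J_T$ is the regret up to constant factors.

\begin{mdframed}
\begin{definition}
A controller is \textbf{self-tuning} at $\theta^*$ if $\frac1T\sum_{t<T}\Ex\min\{1,\|v(t)\|\}\to0$ in the nominal experiment. The \textbf{price} $\Delta$ is the infimum of $\limsup_{T\to\infty}J_T/T$ over all controllers which provide a convolution bound for $(c_0,\epsilon,\mu)$ with gain $c$ and decay rate $\lambda$.
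\end{definition}
\end{mdframed}

In particular, a controller with $J_T=o(T)$ is self-tuning. From now on $\lambda$ and $c_0$ are fixed, and we set
\[
\alpha:=\ln\frac1\lambda,\qquad \nu:=\mu+\epsilon+\frac{c_0}{\ln c},\qquad
\ell:=\ln\min\Bigl\{c,\frac1\nu\Bigr\},\qquad
\Lambda:=\frac{r\ell}{\alpha}\Bigl(\ln c-\frac\ell2\Bigr).
\]
For $\ell\ge e$ we have
\begin{equation}\label{elem}
\Lambda=r\int_0^{(\ln c)/\alpha}\min\{\alpha s,\ell\}\,ds,\qquad
\frac{r\ell\ln c}{2\alpha}\le\Lambda\le\frac{r\ell\ln c}{\alpha},\qquad
\ell\ln\ln c\le\ln c\,\ln\ell .
\end{equation}
The last inequality holds because $s/\ln s$ increases on $[e,\infty)$. The right side of \eqref{law} equals $\Lambda+O(\ell)$.

The letter $C$ denotes positive constants which may change from line to line. These constants, and the threshold implicit in the phrase ``$\ell$ is large'', may depend on $\lambda$, $c_0$ and the objects in our assumptions. They never depend on $c$, $\epsilon$, $\mu$ or time.

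\begin{lemma}\label{lem:iss}
Under Assumptions \ref{as:plant} and \ref{as:law}, there exist $\gamma\in(\lambda,1)$ and $\eta_0>0$ with the following property. If $\|x(j+1)-G(x(j))\|\le\eta_0\|x(j)\|+\omega(j)$ with $\omega(j)\ge0$ for $s\le j<t$, then
\[
\|x(t)\|\le C\gamma^{t-s}\|x(s)\|+C\sum_{j=s}^{t-1}\gamma^{t-j-1}\omega(j).
\]
\end{lemma}

\begin{proof}
Choose $n$ so that the $n$-th iterate of $G$ satisfies $\|G^n(x)\|\le\|x\|/4$. Since $G$ is Lipschitz, for small $\eta_0$ we have $\|x(s+n)\|\le\frac12\|x(s)\|+C\sum_{j=s}^{s+n-1}\omega(j)$. At intermediate times the same holds with $C$ in place of $\frac12$ and the sum truncated. Now iterate.
\end{proof}

\section{Self-Tuning and Time-Variation}

We begin with a qualitative result which makes no reference to convolution bounds.

\begin{mdframed}
\begin{theorem}\label{thm:drift}
Let Assumptions \ref{as:plant}--\ref{as:noise} hold and let $d\equiv0$. Suppose that a continuous path in $\cS$ joins $\theta^*$ to a parameter $\theta'$ for which the law $u=k_{\theta^*}(x)$ gives $\|x(t)\|\to\infty$ in probability from every initial state. Take any causal, possibly randomized, controller which is self-tuning at $\theta^*$. Then for every $\epsilon>0$ there is a deterministic $\theta(\cdot)\in s(\cS,0,\epsilon)$, with $\theta(t+1)-\theta(t)\to0$, for which $x(t)$ is not bounded in probability. In particular, $\sup_t\Ex\|x(t)\|=\infty$.
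\end{theorem}
\end{mdframed}

\begin{remark}
The proof rests on a change of measure, in the spirit of \cite{Lorden,GM}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
Suppose that $x(t)$ is bounded in probability for every such sequence. We build a counterexample in stages, starting from $\theta(t)\equiv\theta^*$. At stage $i\ge1$ we have a sequence in $s(\cS,0,\epsilon)$ which equals $\theta^*$ from some time $\bar t$ on. Let $\Qb$ be the corresponding law of the closed-loop history.

The noise density is positive and only finitely many transitions have been altered. Hence $\Qb$ is absolutely continuous with respect to the law of the nominal experiment. The bounded variables $\frac1T\sum_{t<T}\min\{1,\|v(t)\|\}$ therefore tend to zero in $\Qb$-probability, and so in $\Qb$-mean. It follows that there are times $t_l>\bar t$ such that, for each fixed $j\ge0$, $v(t_l+j)\to0$ in $\Qb$-probability as $l\to\infty$. By our supposition, we may pass to a subsequence along which $x(t_l)$ converges in distribution to some $\xi(0)$.

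Let $\vartheta(0),\vartheta(1),\dots$ move along the path from $\theta^*$ to $\theta'$ in finitely many steps of size at most $\epsilon/i$, and then stay at $\theta'$. Let $\Qb_l$ be the law obtained by replacing $\theta(t_l+j)$ with $\vartheta(j)$ for all $j\ge0$. We claim that for each $j$,
\begin{equation}\label{asleep}
v(t_l+j)\to0\quad\text{in $\Qb_l$-probability}.
\end{equation}
Assume this for all indices below $j$. Then $(\phi(t_l),\dots,\phi(t_l+j-1),x(t_l+j))$ is tight under the laws $\Qb_l$. On $\cF_{t_l+j}$, the ratio $d\Qb_l/d\Qb$ is a fixed continuous function of this vector. So for each $\eta>0$ there is a $C_\eta$ such that $\Qb_l(A)\le\eta+C_\eta\Qb(A)$ for all $l$ and all $A\in\cF_{t_l+j}$. This proves \eqref{asleep}.

By \eqref{asleep} and Lipschitz continuity, the $\Qb_l$-distribution of $x(t_l+j)$ converges to that of $\xi(j)$. Here $\xi$ is the trajectory from $\xi(0)$ with parameters $\vartheta$, law $k_{\theta^*}$ and independent noise. By hypothesis, $\|\xi(j)\|\to\infty$ in probability. We can therefore choose $j$, and then $l$, so that $\Qb_l(\|x(t_l+j)\|>i)>\frac12$. After time $t_l+j$, we return the parameter to $\theta^*$ in steps of size at most $\epsilon/i$. This completes stage $i$.

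Later stages change the parameter only after this return. The limiting sequence lies in $s(\cS,0,\epsilon)$, its increments tend to zero, and $\sup_t\Pb(\|x(t)\|>i)>\frac12$ for every $i$. This is a contradiction.
\end{proof}

\section{A Lower Bound on the Price}

We need two more assumptions. The first says that the noise is able to steer the ideal closed loop.

\begin{assm}\label{as:steer}
There are a globally Lipschitz map $\chi$ and a norm in which $G+E\chi$ is a contraction with constant $\lambda_1<\lambda$.
\end{assm}

\begin{remark}\label{rem:steer}
This always holds if $n_u=1$, and in particular under state feedback. Indeed, the choice $\chi(x)=-{\theta^*}^\top f(x,k_{\theta^*}(x))$ leaves a nilpotent linear shift. It also holds, with $\chi=0$, if $G$ is linear with spectral radius below $\lambda$.
\end{remark}

The second says that adaptation is needed.

\begin{assm}\label{as:need}
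For some $\theta'\in\cS$, the system $x(t+1)=F_{\theta'}(\phi(t))$, $u(t)=k_{\theta^*}(x(t))$, has the following property.
\begin{itemize}
\item[(a)] If $\nu=0$: the origin is unstable, or some bounded trajectory does not tend to zero.
\item[(b)] If $\nu>0$: some bounded trajectory has $\inf_t\|f(\phi(t))\|>0$. When $c_0+\epsilon>0$, we also require $\theta'$ to be an interior point of $\cS$.
\end{itemize}
\end{assm}

\begin{mdframed}
\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:plant}--\ref{as:need} hold and let $\ell$ be large. Every controller which provides a convolution bound for $(c_0,\epsilon,\mu)$ with gain $c$ and decay rate $\lambda$ satisfies
\[
J_T\ge T\exp(-\Lambda-C\ln c\,\ln\ell),\qquad T\ge(\ln c)^2 .
\]
\end{theorem}
\end{mdframed}

\begin{remark}
The proof uses \eqref{conv} only for $\tau=0$, from rest, and only to bound $x(t)$. So it applies to every causal controller with that property, including randomized ones which have it for each value of the random seed. The idea is that the noise occasionally makes the true plant imitate the plant $\theta'$, and the controller is then obliged to react.
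\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $J_T\le T$. Put $n:=\lceil(\ln c+2\ln\ln c)/\alpha\rceil$, so that $c\lambda^n\le(\ln c)^{-2}$ and $T\ge2n$.

\medskip\noindent\textbf{Step 1: A trajectory to imitate.}
There is a constant $a>0$ such that the system in Assumption~\ref{as:need} has a trajectory $\phi^\circ(j)=(x^\circ(j),u^\circ(j))$, $0\le j\le n$, with
\[
\|\phi^\circ(j)\|\le C,\qquad \|x^\circ(n)\|\ge a,\qquad\text{and, if $\nu>0$,}\quad\|f(\phi^\circ(j))\|\ge a .
\]
If a bounded trajectory is given, we take a suitable segment of it. If the origin is unstable, trajectories starting arbitrarily near it leave some fixed ball. Since the closed-loop map is Lipschitz and vanishes at zero, they take arbitrarily long to do so and their exit points are bounded. We take the last $n$ steps up to the first exit.

\medskip\noindent\textbf{Step 2: Many starting times are available.}
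Define
\[
e(t):=y(t+1)-{\theta'}^\top f(\phi(t)),\qquad B(t):=\|x(t)\|+\sum_{j<t}\lambda^{t-j-1}\|e(j)\|.
\]
We have $\|e(t)\|\le\|w(t)\|+C\|x(t)\|+C\|v(t)\|$. Lemma~\ref{lem:iss} with $\omega=\|w\|+C\|v\|$ and Young's inequality give $\sum_{t<T}\Ex B(t)^2\le C(T+J_T)\le CT$. By Markov's inequality there is a constant $R$ such that
\begin{equation}\label{many}
\sum_{t=0}^{T-n}\Pb(B(t)\le R)\ge T/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: Imitation forces a reaction.}
Fix $t$ and suppose that $B(t)\le R$. For a constant $\eta\in(0,1]$ chosen below, let
\[
\rho_j:=\lambda^j+\eta\nu,\qquad
\bar w_j:=(\theta'-\theta^*)^\top f(\phi^\circ(j))+\chi(x(t+j))-\chi(x^\circ(j)).
\]
Consider the conditions
\begin{equation}\label{imit}
\|v(t+j)\|\le\lambda^j,\qquad \|w(t+j)-\bar w_j\|\le\rho_j .
\end{equation}
Writing $H:=G+E\chi$, they imply that
\[
\bigl\|x(t+j+1)-x^\circ(j+1)-H(x(t+j))+H(x^\circ(j))\bigr\|\le C\rho_j .
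\]
We have $\lambda_1<\lambda$, $\rho_{j+1}\ge\lambda\rho_j$ and $\rho_0\ge1$. So if \eqref{imit} holds at all indices below $j$, then
\begin{equation}\label{track}
\|x(t+j)-x^\circ(j)\|\le C\rho_j,
\end{equation}
with $C$ independent of $\eta$.

We claim that \eqref{imit} cannot hold for all $j<n$. Suppose that it does, and write $f_j:=f(\phi(t+j))$. By \eqref{track},
\[
\|e(t+j)\|\le C\rho_j,\qquad \|f_j-f(\phi^\circ(j))\|\le C\rho_j .
\]
Put $\kappa:=\frac12\bigl(\epsilon+\frac{c_0}{n+1}\bigr)$. Any vector of norm at most $\mu\|\phi(t+j)\|+\kappa\|f_j\|$ can be written as $d_j+\Theta_j^\top f_j$ with $\|d_j\|\le\mu\|\phi(t+j)\|$ and $\|\Theta_j\|\le\kappa$. This allowance is at least $\nu\|f_j\|/C$. Hence we can write
\[
e(t+j)=d_j+\Theta_j^\top f_j+w'_j,\qquad
\|w'_j\|\le(C_1\rho_j-\nu a/C_1)^+\le C_1\lambda^j,
\]
where $C_1$ is independent of $\eta$ and we have chosen $\eta:=\min\{1,a/C_1^2\}$.

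Consider the parameter sequence equal to $\theta'+\Theta_j$ at time $t+j$ for $0\le j<n$, and to $\theta'$ at all other times. It has at most $n+1$ nonzero increments, each of size at most $2\kappa$. For large $\ell$ it therefore lies in $s(\cS,c_0,\epsilon)$. The observed signals are a closed-loop trajectory for this sequence. Before time $t$ the noise is $e$ and there is no modelling error; afterwards the noise is $w'_j$ and the modelling error is $d_j$. So \eqref{conv} gives
\[
\|x(t+n)\|\le c\lambda^n(R+C_1n/\lambda)\le C/\ln c .
\]
But \eqref{track} gives $\|x(t+n)\|\ge a-C\rho_n\ge a/2$. For large $\ell$ this is a contradiction, which proves the claim.

\medskip\noindent\textbf{Step 4: The probability of imitation.}
As long as \eqref{imit} has held, $\bar w_j$ is $\cF_{t+j}$-measurable and bounded by a constant, by \eqref{track}. The second condition in \eqref{imit} then has conditional probability at least $p_0\rho_j^r$, for a constant $p_0\in(0,2^{-r})$. Let $A$ be the event that this condition holds at every $j<n$ which precedes the first failure of the first condition. Successive conditioning gives
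\[
\Pb(A\mid\cF_t)\ge\prod_{j<n}p_0\rho_j^r\qquad\text{on }\{B(t)\le R\}.
\]
By Step 3, on $A\cap\{B(t)\le R\}$ we have $\|v(t+j)\|>\lambda^n$ for some $j<n$. Summing over $t$ and using \eqref{many} yields
\[
nJ_T\ge\frac T4\,\lambda^{2n}\prod_{j<n}p_0\rho_j^r .
\]
Now $-\ln\rho_j\le\min\{\alpha j,\ln(1/\nu)\}+C$. By \eqref{elem}, the minima with $\alpha j\le\ln c$ add up to at most $\Lambda/r+\ell$. There are $O(\ln\ln c)$ others, each at most $2\ell$. Since $n\le C\ln c$, the result follows from the last inequality in \eqref{elem}.
\end{proof}

\section{A Controller which Attains the Bound}

The construction is modular. It starts from any controller with a nominal convolution bound, however poor its response to noise.

\begin{assm}\label{as:backup}
Some controller, called the \textbf{backup}, provides a nominal convolution bound with a decay rate less than $\lambda$.
\end{assm}

We verify this assumption in Section~\ref{sec:app}. The next lemma is essentially Theorem 1 of \cite{SM}, and we include its proof for completeness.

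\begin{lemma}\label{lem:backup}
Under Assumptions \ref{as:plant} and \ref{as:backup}, there are $\epsilon_0,\mu_0>0$ and $c_b\ge1$ such that the backup provides a convolution bound for $(c_0,\epsilon_0,\mu_0)$ with gain $c_b$ and decay rate $\lambda$.
\end{lemma}

\begin{proof}
Let the nominal bound have gain $c'$ and rate $\lambda'$. Fix $\lambda''\in(\lambda',\lambda)$ and $n$ with $c'(\lambda')^n\le\frac12(\lambda'')^n$, and put $Z:=\|(x,z_1)\|$. Every closed-loop trajectory is also a trajectory of any frozen plant, with a suitable noise. Hence $\|(\phi,z_1)\|\le c'Z$.

On a block $[s,s+n]$, apply the nominal bound with the parameter frozen at $\theta(s)$. The extra noise is at most $(\mu+C\|\theta(t)-\theta(s)\|)c'Z(t)$. For $\mu\le1$ it follows that $Z(t)\le CZ(s)+C\sum_{j=s}^{t-1}\|w(j)\|$ on the block. Moreover, there is an $\eta>0$ such that, if $\mu$ and the variation of $\theta$ on the block are at most $\eta$, the coefficient of $Z(s)$ at $t=s+n$ can be taken to be $(\lambda'')^n$. Among $i$ consecutive blocks, at most $(c_0+\epsilon ni)/\eta$ have a larger variation. For small $\epsilon$ the product of their coefficients is thus at most $C\lambda^{ni}$, and the bound follows.
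\end{proof}

\subsection{The Controller}

Set
\[
L:=\lceil(\ln c)/\alpha\rceil,\qquad N:=L^2,\qquad M:=\ell\sqrt L,\qquad \delta:=L^4/c .
\]
A \emph{learner} proposes inputs, and a \emph{supervisor} either accepts them or calls on the backup.

\medskip\noindent\textbf{The learner.}
By Assumption~\ref{as:plant} there are $\phi^1,\dots,\phi^p$ for which the $f(\phi^i)$ are linearly independent. Let $R_0:=1+\max_i\|\phi^i\|$ and $n_p:=p(\max\{n_y,n_u\}+1)$. Placing the entries of the $\phi^i$ in disjoint time slots, we obtain sequences $\bar u(0),\dots,\bar u(n_p-1)$ and $\bar y(1),\dots,\bar y(n_p-1)$ in which each $\phi^i$ occurs as a data vector.

Let $s_0:=0$ and $s_{j+1}:=s_j+(j+2)N$, and call $[s_j,s_{j+1})$ \emph{frame} $j$. Each frame has three parts:
\begin{itemize}
\item the first $N$ steps are \emph{reserved} for the backup;
\item on the next $n_p$ \emph{probing} steps, the proposal $\hat u(t)$ runs through $\bar u$;
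\item on the remaining \emph{tuning} steps, the proposal is $\hat u(t):=k_{\hat\theta_j}(x(t))$.
\end{itemize}
To define the estimate, put $\psi(t):=f(\phi(t))$ if $t$ is a probing step with $\|\phi(t)\|\le R_0$, and $\psi(t):=0$ otherwise. Then $\hat\theta_j$ is a point of $\cS$ nearest, in the Frobenius norm, to
\[
\Gamma_j^\dagger\sum_{t<s_j}\psi(t)y(t+1)^\top,\qquad \Gamma_j:=\sum_{t<s_j}\psi(t)\psi(t)^\top,
\]
where $\dagger$ denotes the pseudoinverse.

\medskip\noindent\textbf{The supervisor.}
For $t\ge L$, let
\[
V(t):=\min_{\vartheta\in s(\cS,c_0,\epsilon)}\ \sum_{i=1}^L\lambda^i
\Bigl(\bigl\|y(t-i+1)-\vartheta(t-i)^\top f(\phi(t-i))\bigr\|-\mu\|\phi(t-i)\|\Bigr)^+ .
\]
This is the least amount of recent noise needed to explain the data. The proposal is \emph{accepted} at time $t$, and $u(t):=\hat u(t)$, if and only if:
\begin{itemize}
\item[(S1)] $t$ is not reserved, and either the proposal at $t-1$ was accepted or none was accepted during $[t-N,t-1]$;
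\item[(S2)] $\|(x(t),\hat u(t))\|^2+\sum_{i=1}^L\|\phi(t-i)\|^2\le M^2$;
\item[(S3)] $V(t)\ge\delta$.
\end{itemize}
At all other times the backup supplies $u(t)$. A maximal interval of such times is a \emph{run}. By (S1), every run which ends has length at least $N$.

Let $z_b$ be the decaying part of the backup's state. It is set to zero at accepted times. Each run after the first starts with $z_b=0$, with the rest of the backup's state at a fixed admissible value, and with its clock reset. The whole controller has the form \eqref{ctrl} with
\[
z_1:=(z_b,\zeta),\qquad \zeta(t):=\bigl(\lambda\phi(t-1),\dots,\lambda^L\phi(t-L)\bigr).
\]
The estimator, the mode, a dwell counter and the rest of the backup's state form $z_2$.

\begin{remark}
Occasional probing is a classical device \cite{LW}, and exponentially weighted prediction errors are standard in supervisory control \cite{Morse}. A size threshold with a dwell time, as in (S1)--(S2), is used in \cite{LM}. The new ingredient is (S3). It certifies that there has been enough noise to justify signals of size $M$, and this removes the additive offset from the stability bound.
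\end{remark}

\subsection{The Analysis}

The key estimate says that random noise is rarely explained well by any admissible model. Let $D_t$ be the event that $\sum_{i=1}^L\|\phi(t-i)\|^2\le M^2$ and $V(t)<\delta$.

\begin{lemma}\label{lem:fit}
Let Assumptions \ref{as:plant} and \ref{as:noise} hold and let $\ell$ be large. In the nominal experiment,
\[
\Pb(D_t\mid\cF_{t-L})\le\pi:=\exp(-\Lambda+C\ln c\,\ln\ell),\qquad t\ge L .
\]
\end{lemma}

\begin{proof}
Put $\bar\nu:=\max\{\nu,1/c\}$. On the window $[t-L,t-1]$, an admissible sequence has total variation at most $c_0+\epsilon L\le C\bar\nu L$. Round its entries to multiples of $\bar\nu$. There are at most $c^C$ choices for the first rounded matrix. The rounded increments, divided by $\bar\nu$, form an integer vector with at most $prL$ entries and $1$-norm at most $CL$. There are at most $C^L$ such vectors. So the rounded sequences form a deterministic family with at most $c^C$ members.

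On $D_t$, since $\delta\ge1/c$, some member $\vartheta$ of this family satisfies
\begin{equation}\label{small}
\bigl\|y(t-i+1)-\vartheta(t-i)^\top f(\phi(t-i))\bigr\|\le C(\delta\lambda^{-i}+\nu)(1+\|\phi(t-i)\|),\qquad 1\le i\le L .
\end{equation}
Fix $\vartheta$, let $I_i$ be the indicator of the $i$-th inequality, and put $a_i:=\min\{1,\delta\lambda^{-i}+\nu\}$. The noise density is bounded, so
\[
\Ex(I_i\mid\cF_{t-i})\le q_i:=Ca_i^r(1+\|\phi(t-i)\|)^r .
\]
As $q_i$ is $\cF_{t-i}$-measurable, $\Ex\bigl(\prod_iI_i/q_i\mid\cF_{t-L}\bigr)\le1$. On $D_t$ the average of the $\|\phi(t-i)\|$ is at most $M/\sqrt L=\ell$. The arithmetic-geometric mean inequality then gives $\prod_iq_i\le C^L(1+\ell)^{rL}\prod_ia_i^r$. A union bound over $\vartheta$ yields
\[
\Pb(D_t\mid\cF_{t-L})\le c^C(1+\ell)^{rL}\prod_{i=1}^La_i^r .
\]
Finally, $-\ln a_i\ge\min\{\ell,(\ln c-4\ln L-\alpha i)^+\}-\ln2$. Comparison with the integral in \eqref{elem} shows that $-r\sum_i\ln a_i\ge\Lambda-C\ell\ln L-CL$. The last inequality in \eqref{elem} completes the proof.
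\end{proof}

\begin{mdframed}
\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:plant}--\ref{as:noise} and \ref{as:backup} hold and let $\ell$ be large. The controller above does not use $\theta^*$, the noise distribution or $T$, and it has the following properties.
\begin{itemize}
\item[(i)] It provides a convolution bound for $(c_0,\epsilon,\mu)$ with gain $c$ and decay rate $\lambda$.
\item[(ii)] For every $T\ge1$,
\[
J_T\le C(\ln c)^6\sqrt T+T\exp(-\Lambda+C\ln c\,\ln\ell).
\]
\end{itemize}
\end{theorem}
\end{mdframed}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
Since $\epsilon,\mu\le e^{-\ell}$, Lemma~\ref{lem:backup} applies. Put $X(t):=\|(\phi(t),z_b(t))\|$. Fix $\tau\ge0$ and define
\[
\Psi(\tau):=\|(x(\tau),z_1(\tau))\|,\qquad \Psi(t+1):=\lambda\Psi(t)+\|w(t)\| .
\]
The right side of \eqref{conv} is $c\Psi(t)$. Let $t\ge\tau$.

\medskip\noindent\textbf{Case 1: The proposal is accepted at $t$.}
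Use the actual parameter sequence in the definition of $V(t)$. A term with $t-i\ge\tau$ is at most $\lambda^i\|w(t-i)\|\le\Psi(t)$. For a term with $t-i<\tau$, the data are stored in $(x(\tau),\zeta(\tau))$ and have norm at most $\lambda^{t-i-\tau}\Psi(\tau)$. Such a term is at most $C\lambda^{t-\tau}\Psi(\tau)\le C\Psi(t)$. Hence $V(t)\le CL\Psi(t)$, and (S2) and (S3) give
\begin{equation}\label{Xb}
X(t)\le M\le\frac M\delta V(t)\le\frac{CML}{\delta}\Psi(t).
\end{equation}

\noindent\textbf{Case 2: $t$ lies in a run which began at $s$.}
If $s\le\tau$, then $X(t)\le c_b\Psi(t)$. Otherwise \eqref{Xb} holds at time $s-1$, so
\[
\|x(s)\|\le CX(s-1)+\|w(s-1)\|\le\frac{CML}{\delta}\Psi(s).
\]
Since $z_b(s)=0$, Lemma~\ref{lem:backup} again gives $X(t)\le(CML/\delta)\Psi(t)$.

\medskip
It remains to bound $\zeta(t)$. Its $i$-th block has norm at most $\lambda^iX(t-i)\le(CML/\delta)\Psi(t)$ if $t-i\ge\tau$, and at most $\lambda^{t-\tau}\Psi(\tau)$ otherwise. Using $\ell\le\alpha L$, we conclude that
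\[
\|(\phi(t),z_1(t))\|\le\frac{CML^{3/2}}{\delta}\Psi(t)\le\frac{Cc}{L}\Psi(t)\le c\Psi(t)
\]
for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
\textbf{Step 1: Preliminary bounds.}
Let $W(t):=1+\sum_{j<t}\gamma^{t-j-1}\|w(j)\|$. At accepted times $X(t)\le M$. A run starts either from rest or from a state of norm at most $CM+\|w(s-1)\|$. Hence
\begin{equation}\label{crude}
X(t)\le C(M+W(t)).
\end{equation}
For a finite set $I$ of times, the Cauchy--Schwarz inequality gives
\[
\sum_{t\in I}W(t)^2\le C|I|+C\sum_j\omega_j\|w(j)\|^2,\qquad
\omega_j:=(1-\gamma)\sum_{t\in I,\,t>j}\gamma^{t-j-1}.
\]
Here $0\le\omega_j\le1$ and $\sum_j\omega_j\le|I|$. Jensen's inequality gives $\Ex\exp(\omega_j\|w(j)\|^2/\sigma^2)\le2^{\omega_j}$, so by independence
\begin{equation}\label{mgf}
\Ex\exp\Bigl(\frac1C\sum_{t\in I}W(t)^2\Bigr)\le e^{|I|}.
\end{equation}
Since $\Lambda\le r\ell L\le CL^2$, for large $\ell$ this implies that
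\begin{equation}\label{tail}
\Pb(W(t)>L^2)\le\Ex\bigl[W(t)^2\,\mathbf 1_{\{W(t)>L^2\}}\bigr]\le e^{-\Lambda}\le\pi .
\end{equation}
Note also that $\pi\to0$ as $\ell\to\infty$, by \eqref{elem}.

\medskip\noindent\textbf{Step 2: The estimation error.}
Suppose that $\bar u$ is applied on the probing steps of a frame and that the outputs stay within $\eta_1$ of $\bar y$. By continuity, for suitable constants $\eta_1,g_0>0$, the sum of $\psi\psi^\top$ over the frame is then at least $g_0I$. Call a frame \emph{successful} if this last inequality holds. We claim that for some constant $p_1>0$,
\begin{equation}\label{succ}
\Pb(\text{frame $j$ is successful}\mid\cF_{s_j})\ge p_1\qquad\text{on }\{W(s_j)\le L^2\}.
\end{equation}

On this event $X(s_j)\le CL^2$, by \eqref{crude}. The reserved steps of the frame lie in a single run, and $\lambda^{N-L}L^2\le1$. Put $t':=s_j+N$. By Lemma~\ref{lem:backup} and Markov's inequality there is a constant $R$ such that, with conditional probability at least $\frac12$,
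\[
\|x(t')\|^2+\frac1L\sum_{i=1}^L\|\phi(t'-i)\|^2\le R^2 .
\]
Given this, consider the trajectory obtained from $x(t')$ by applying $\bar u$ with the actual noise. The noise density is bounded below on compact sets. So with conditional probability at least a constant $p_2>0$, the outputs of this trajectory stay within $\eta_1$ of $\bar y$.

Along such a trajectory the left side of (S2) is at most $R^2L+C\le M^2$. Also, (S1) holds at $t'$. By induction, all the probing proposals are therefore accepted unless $D_t$ occurs at one of the probing steps. By Lemma~\ref{lem:fit}, the probability in \eqref{succ} is at least $p_2/2-n_p\pi\ge p_2/4$, as claimed.

Now let $j\ge1$. By \eqref{tail} and Markov's inequality, with probability at least $1-2\pi$ we have $W(s_i)\le L^2$ for at least half of the indices $i<j$. The success indicators minus their conditional means are bounded martingale differences. Chebyshev's inequality thus shows that, with probability at least $1-2\pi-C/j$, at least $p_1j/4$ of the first $j$ frames are successful. In that case $\Gamma_j\ge(j/C)I$, and
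\[
\|\hat\theta_j-\theta^*\|\le\frac Cj\Bigl\|\sum_{t<s_j}\psi(t)w(t)^\top\Bigr\|.
\]
The sum consists of $jn_p$ martingale differences with bounded variance. Since $\cS$ is bounded, we obtain
\begin{equation}\label{est}
\Ex\|\hat\theta_j-\theta^*\|^2\le C/j+C\pi .
\end{equation}

\medskip\noindent\textbf{Step 3: Good estimates give small signals.}
Call $\hat\theta_j$ \emph{good} if $\|\hat\theta_j-\theta^*\|\le\eta_2$. Here the constant $\eta_2>0$ is chosen so that Lemma~\ref{lem:iss} applies, with $\omega=\|w\|$, at accepted tuning steps which use a good estimate.

Suppose that the estimates of all frames meeting $[t-N,t]$ are good. Completed runs have length at least $N$, and frames have length at least $2N$. So this interval splits into a bounded number of pieces, each consisting of backup steps, of accepted tuning steps, or of at most $n_p$ accepted probing steps. To these pieces we apply, respectively, Lemma~\ref{lem:backup}, Lemma~\ref{lem:iss}, and the bound $X(s)\le C(1+\|x(s)\|)$. We join them using $\|x(s+1)\|\le CX(s)+\|w(s)\|$. The result is
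\begin{equation}\label{fine}
X(t)\le C\gamma^NX(t-N)+CW(t)\le CW(t).
\end{equation}
The second inequality uses \eqref{crude}, $\gamma^NM\le1$ and $\gamma^NW(t-N)\le W(t)$.

\medskip\noindent\textbf{Step 4: Proposals are rarely rejected.}
Let $t$ be a tuning step in frame $j\ge2$. If the proposal at $t$ is rejected, then (S2) or (S3) failed at some unreserved $s\in(t-N,t]$. Indeed, if (S1) holds at $t$, take $s=t$. Otherwise the current run began at some $s\in(t-N,t)$, just after an accepted time. This $s$ is not reserved, since it would then be the first of $N$ reserved steps which include $t$. So (S1) held at $s$, and one of the other conditions failed.

The interval $[t-2N-L,t]$ lies in frames $j-1$ and $j$. By \eqref{est}, both of their estimates are good except with probability $C/j+C\pi$. When they are good, \eqref{fine} bounds the left side of (S2) at time $s$ by $C\sum_{i=0}^LW(s-i)^2$. By \eqref{mgf}, this exceeds $M^2=\ell^2L$ with probability at most
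\[
\exp(L+1-\ell^2L/C)\le e^{-\Lambda}\le\pi .
\]
If (S2) holds at $s$ and (S3) fails, then $D_s$ occurs. Summing over $s$ gives
\begin{equation}\label{rej}
\Pb(\text{the proposal at $t$ is rejected})\le C/j+CN\pi .
\end{equation}

\medskip\noindent\textbf{Step 5: The total cost.}
By \eqref{crude} we always have $\|v(t)\|^2\le CL^4+CW(t)^2\mathbf 1_{\{W(t)>L^2\}}$. At an accepted tuning step in frame $j$ we have $\|v(t)\|\le CM\|\hat\theta_j-\theta^*\|$. So \eqref{tail}, \eqref{est} and \eqref{rej} give
\[
\Ex\|v(t)\|^2\le CL^4(1/j+N\pi)
\]
at the tuning steps of frames $j\ge2$, while $\Ex\|v(t)\|^2\le CL^4$ at all other times. Frame $j$ has length $(j+2)N$, and at most $2N$ of its steps are not tuning steps. Apart from the terms containing $\pi$, each frame therefore contributes at most $CL^4N$. At most $C\sqrt T$ frames begin before time $T$, so
\[
J_T\le CL^6\sqrt T+CL^6\pi T .
\]
The factor $CL^6$ in the second term is absorbed by enlarging the constant in the exponent.
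\end{proof}

Combining Theorems \ref{thm:lower} and \ref{thm:upper} with \eqref{elem} gives the main result.

\begin{mdframed}
\begin{theorem}\label{thm:price}
Let Assumptions \ref{as:plant}--\ref{as:backup} hold, with $\lambda$ and $c_0$ fixed. For large $\ell$,
\[
\bigl|\ln\Delta+\Lambda\bigr|\le C\ln c\,\ln\ell .
\]
Consequently, as $\min\{c,1/\nu\}\to\infty$,
\[
-\ln\Delta=\Bigl(1+O\Bigl(\frac{\ln\ell}{\ell}\Bigr)\Bigr)\,r\sum_{i\ge0}\ln^+\min\{c\lambda^i,1/\nu\}.
\]
\end{theorem}
\end{mdframed}

As $c\to\infty$, the theorem exhibits three regimes:
\begin{itemize}
\item for a nominal bound, $-\ln\Delta\sim\frac r{2\alpha}(\ln c)^2$;
\item with a jump budget only ($c_0>0$, $\epsilon=\mu=0$), $-\ln\Delta\sim\frac r\alpha\ln c\,\ln\ln c$;
\item with a fixed small margin $\epsilon+\mu>0$, the price is polynomial in $1/c$:
\[
\frac{-\ln\Delta}{\ln c}=\frac r\alpha\ln\frac1{\epsilon+\mu}+O\Bigl(\ln\ln\frac1{\epsilon+\mu}\Bigr).
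\]
\end{itemize}
The finite-time bounds also tell us how much gain is needed for a given performance over a given horizon.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:plant}--\ref{as:backup} hold with $\nu=0$, and let $\beta\in(\frac12,1)$. Let $c_T$ be the infimum of those $c$ for which some controller provides a nominal convolution bound with gain $c$ and decay rate $\lambda$ and has $J_T\le T^\beta$. Then
\[
\ln c_T\sim\sqrt{\tfrac2r(1-\beta)\ln(1/\lambda)\ln T},\qquad T\to\infty .
\]
\end{corollary}

\begin{proof}
For fixed $\eta\in(0,1)$, take $\ln c$ to be $1\pm\eta$ times the right side. Then $\Lambda=(1\pm\eta)^2(1-\beta)\ln T$ and $\ln c\ln\ell=o(\ln T)$. With the plus sign, Theorem~\ref{thm:upper} gives $J_T\le T^\beta$ for large $T$. With the minus sign, Theorem~\ref{thm:lower} gives $J_T>T^\beta$ for large $T$. The latter also covers all smaller gains, since \eqref{conv} is preserved when $c$ is increased.
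\end{proof}

\section{Applications}\label{sec:app}

We first check that a backup exists in the problems of interest. The following lemma uses the classical idea of switching through a fixed list of controllers \cite{FB}. Estimator-based controllers with convolution bounds can be found in \cite{scl17,pole18,thesis}.

\begin{lemma}\label{lem:exist}
Let Assumption~\ref{as:plant} hold. Suppose that each plant in $\cS$ is made globally exponentially stable, with a rate less than $\lambda$, by some globally Lipschitz state feedback which vanishes at zero. Then Assumption~\ref{as:backup} holds.
\end{lemma}

\begin{proof}
For each $\theta$ there is an $n_\theta$ such that its feedback gives $\|x(n_\theta)\|\le\frac13\lambda^{n_\theta}\|x(0)\|$ in the absence of noise. By Lipschitz continuity, the same feedback achieves this with $\frac12$ in place of $\frac13$ for all nearby plants. Take a finite subcover and a common multiple $n$ of the corresponding $n_\theta$. We obtain $q$ feedbacks such that each plant has a \emph{correct} one, which gives $\|x(n)\|\le\frac12\lambda^n\|x(0)\|$.

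Use one feedback on each block of $n$ steps. Let $a_i:=\|x(in)\|$, let $\omega_i$ be the sum of $\|w\|$ over block $i$, and put $\varrho:=\frac34\lambda^n$. Move cyclically to the next feedback exactly when $a_{i+1}>\varrho a_i$. The index and $a_i$ are stored in $z_2$.

We always have $a_{i+1}\le C(a_i+\omega_i)$. A switch away from the correct feedback implies that $\varrho a_i<a_{i+1}\le\frac23\varrho a_i+C\omega_i$, and so $a_{i+1}\le3C\omega_i$. In any stretch with no switch of this kind there are at most $q-1$ switches. Hence
\[
a_i\le C\varrho^{\,i-i_0}a_{i_0}+C\sum_{j=i_0}^{i-1}\varrho^{\,i-j-1}\omega_j,\qquad i\ge i_0 .
\]
Growth within a block is bounded, so \eqref{conv} holds with decay rate $\varrho^{1/n}<\lambda$.
\end{proof}

In what follows, the noise satisfies Assumption~\ref{as:noise}.

\subsection{First-Order Minimum Variance Control}

Consider the scalar plant
\[
y(t+1)=af_1(y(t))+bu(t)+w(t),
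\]
where $f_1\not\equiv0$ is globally Lipschitz with $f_1(0)=0$, and $b\ne0$ on the compact set $\cS$. The ideal law is the one-step-ahead law $u=-(a/b)f_1(y)$. Since
\[
\Ex y(t+1)^2=\Ex w(t)^2+(b^*)^2\,\Ex v(t)^2,
\]
the quantity $(b^*)^2\Delta$ is the least excess output variance. Here $G=0$, so Assumptions \ref{as:plant}, \ref{as:law}, \ref{as:steer} and \ref{as:backup} hold for every $\lambda\in(0,1)$. The system in Assumption~\ref{as:need} is
\[
y(t+1)=(a'-b'a^*/b^*)f_1(y(t)).
\]

For example, take $f_1(y)=y$ and $\cS=[-2,2]\times[1,2]$. For every $\theta^*\in\cS$, some interior point of $\cS$ has $|a'-b'a^*/b^*|=1$. So Theorem~\ref{thm:price} holds at every $\theta^*$, in all three regimes. For a nominal bound, the least excess variance is $\exp[-(1+o(1))(\ln c)^2/(2\alpha)]$.

\subsection{Pole-Placement and Linear-Quadratic Control}

Now let $f(\phi)=\phi$, so that $F_\theta(\phi)=A_\theta x+B_\theta u$. Let $k_\theta(x)=K_\theta x$, with $K_\theta$ Lipschitz on the compact set $\cS$, and write $\bar A_\theta:=A_\theta+B_\theta K_{\theta^*}$.

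Assumption~\ref{as:need}(a) says that some $\bar A_{\theta'}$ has spectral radius at least one. Suppose that $\bar A_{\theta^*}$ is stable, and that the interior of $\cS$ is connected and contains both $\theta^*$ and such a $\theta'$. By continuity, some interior point then gives an eigenvalue on the unit circle, so Assumption~\ref{as:need}(b) holds as well.

For Gaussian noise, condition (a) also gives the divergence required in Theorem~\ref{thm:drift}. To see this, let the row vector $\xi$ be a left eigenvector of $\bar A_{\theta'}$ for an eigenvalue of modulus at least one. The range of $\bar A_{\theta'}-\bar A_{\theta^*}$ lies in that of $E$, and $\bar A_{\theta^*}$ is stable, so $\xi E\ne0$. Thus $\xi x(t)$ is Gaussian with a variance that tends to infinity.

For \emph{pole placement}, suppose that $K_\theta$ puts all eigenvalues of $A_\theta+B_\theta K_\theta$ in the open disk of radius $\lambda$, for each $\theta\in\cS$. Then Assumptions \ref{as:steer} and \ref{as:backup} follow from Remark~\ref{rem:steer} and Lemma~\ref{lem:exist}. The plants may be multivariable and non-minimum phase, and $\cS$ need not be convex.

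For \emph{linear-quadratic control}, take $n_y=n_u=1$, so that $r$ is the state dimension, and let $\cS$ be a compact set of controllable pairs. Let $K_\theta$ be the optimal gain for weights $Q,R>0$. It is smooth on the open set of controllable pairs, and hence Lipschitz on $\cS$. Remark~\ref{rem:steer} and Lemma~\ref{lem:exist} apply for every $\lambda\in(0,1)$. With $\Pi$ the Riccati solution at $\theta^*$, completing the square gives
\[
\Ex\Bigl[\sum_{t<T}\bigl(x^\top Qx+u^\top Ru\bigr)(t)+x(T)^\top\Pi x(T)\Bigr]-T\,\Ex\,w^\top\Pi w
=\sum_{t<T}\Ex\,v(t)^\top(R+B_{\theta^*}^\top\Pi B_{\theta^*})v(t).
\]
So the regret on the left lies between two positive constant multiples of $J_T$. If the optimal gain for the true plant fails to stabilize even one plant in $\cS$, then every controller with a convolution bound has linear regret. For a nominal bound, Theorem~\ref{thm:price} gives the exponent of the best slope. Corollary~\ref{cor} shows that regret $T^\beta$, with $\frac12<\beta<1$, requires a gain of $\exp(\Theta(\sqrt{\ln T}))$ and can be achieved with one.

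\section{Summary and Conclusion}

We have studied the conflict between robustness and self-tuning for Lipschitz plants driven by noise with a positive density, in the case where the ideal law for the true plant fails on another admissible plant. Under the stated assumptions, a convolution bound has a strictly positive price. Its logarithm is determined, to leading order, by the number of outputs and the parameters of the bound. The optimal exponent is attained by adding a learner and a supervisor to any controller which already has a nominal convolution bound with a slightly faster decay rate.

Several cases remain open. We have not found the exact price when the ideal law stabilizes every admissible plant but misses the required decay rate. Our matching upper bound treats memoryless modelling errors, whereas \cite{SM} also allows errors with memory. We have also not considered reference tracking or heavy-tailed noise.

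\end{document}
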